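\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\EX}{E}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Si}{\bm{\Sigma}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\allowdisplaybreaks

\title{Robust Nonparametric Graphical Model Selection for Time Series:\\
Sample Complexity and Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed, and how many corrupted samples can be tolerated, when the conditional independence graph of a $p$-dimensional stationary Gaussian process is learned from one record. We assume no parametric model, no bounds on the eigenvalues of the spectral density, and no mixing. Let $s$ be the maximum degree, $\rho$ the smallest root-mean-square partial coherence of an edge, and $L$ the filter order needed to approximate each neighborhood regression. We show that $O(\rho^{-2}(sL+s\log p+L\log(2L/\rho)))$ samples suffice, even if an adversary overwrites a fraction of order $\rho^2/(s\log(2sL/\rho))$ of every component. For $L$ at least logarithmic in $s/\rho$, we prove that both bounds are optimal up to logarithmic factors. In a wide range of parameters the sample size is optimal up to a universal constant.
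\end{abstract}

\section{Introduction}

Let $\mb x[n]\in\mathbb R^p$, $n\in\mathbb Z$, be a stationary Gaussian process with mean zero. Its conditional independence graph (CIG) joins two components if they remain dependent once all the others are known \cite{Dahlhaus}. We wish to recover a CIG of maximum degree $s$ from $N$ consecutive samples, where $N$ may be far below $p$ and some of the recorded values may be wrong.

Jung, Heckel, B\"olcskei, and Hlawatsch \cite[Theorem~4.1]{JHBH} gave a nonparametric guarantee for this problem with clean data; see also \cite{Jung}. Their multitask LASSO succeeds with $N$ of order $s^3L_0^2\rho^{-2}\log p$, where $L_0$ is the width of a lag window and $\rho$ is the edge strength. The constant grows polynomially with the condition number of the spectral density matrix (SDM), and the autocovariance function (ACF) must be summable. Later frequency-domain methods \cite{JHG,Fiecas,Tugnait22,Deb} likewise need well-conditioned spectra or weak dependence, as does the exhaustive search analyzed in \cite{Tran}. Tugnait \cite{Tugnait26} allows long memory, but estimates the graph of a finite delay embedding as a surrogate for the CIG. Guarantees free of condition numbers are known for i.i.d.\ samples \cite{MVL} and for Glauber dynamics \cite{Shen,TD}. Corruption of individual entries has been studied for i.i.d.\ samples \cite{LohTan}. On the converse side, the bound $N\gtrsim\rho^{-2}\log p$ of \cite{HJG} involves neither the degree nor the memory of the process.

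\paragraph*{Contributions:}
Theorem~\ref{thm:upper} improves \cite[Theorem~4.1]{JHBH} in three ways. It removes the eigenvalue bounds, the compatibility constant, and the summability of the ACF. Under the type of assumptions made in \cite{JHBH}, it lowers $s^3L_0^2\log p$ to $s(L_0+\log p)$, up to logarithms of $L_0/\rho$. It also allows an adversary to overwrite a fixed fraction of every component. Theorem~\ref{thm:lower} is the converse. It shows that degree, filter order, and $\rho^{-2}$ must multiply, and that the breakdown point of the problem is $\rho^2/s$ up to a logarithm. These are statistical results: our scheme, like that of \cite{MVL} and unlike that of \cite{JHBH}, uses exhaustive search.

\paragraph*{Outline:}
Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:scheme} describes the selection scheme. Section~\ref{sec:results} states the two theorems, which are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

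\section{Problem Formulation}\label{sec:problem}

The letters $c,C$ denote positive universal constants that may change from line to line. Integrals are over $\theta\in[-1/2,1/2]$, and $[p]:=\{1,\dots,p\}$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\fro{\cdot}$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest modulus of an entry. The $N\times N$ Toeplitz matrix with symbol $f$ is $\mb T(f)$.

We assume that $\mb x$ has an SDM $\mb S(\theta)$ that is positive definite almost everywhere (a.e.), so that $\mb R[m]:=\EX\{\mb x[m]\mb x^T[0]\}=\int\mb S(\theta)e^{j2\pi\theta m}d\theta$. Put $\mb K:=\mb S^{-1}$ and
\[
\gamma_{rk}(\theta):=\frac{|K_{rk}(\theta)|}{\sqrt{K_{rr}(\theta)K_{kk}(\theta)}},\qquad
\Gamma_{rk}:=\Big(\int\gamma_{rk}^2\,d\theta\Big)^{1/2}.
\]
The neighborhood of node $r$ in the CIG is $\mc N(r)=\{k\ne r:\Gamma_{rk}>0\}$ \cite{Dahlhaus}. We observe
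\[
y_k[n]=x_k[n]+o_k[n],\qquad k\in[p],\ n\in[N].
\]
The array $\mb o$ is \emph{admissible}, meaning that each $\mb o_k\in\mathbb R^N$ has at most $q:=\lfloor\varepsilon N\rfloor$ nonzero entries. Their positions and values are arbitrary and may depend on $\mb x$. Clean data correspond to $\varepsilon=0$.

For a row vector $\mb g(\theta)$ with $\mb g(-\theta)=\overline{\mb g(\theta)}$ and $\int\mb g\mb S\mb g^H<\infty$, the filtered process $\mb g*\mb x$ is real and has spectral density $\mb g\mb S\mb g^H$. A filter has \emph{order $L$} if it is of the form $\sum_{m=0}^L\mb g[m]e^{-j2\pi\theta m}$ with real coefficients, any of which may vanish.

A \emph{model of order $L$} for node $r$ is a pair $(\mb g,b)$ of filters of order $L$, where $\mb g=(g_1,\dots,g_p)$, $b$ is scalar, $g_r\ne0$, and $b\ne0$. Its support is $\supp\mb g:=\{k\ne r:g_k\ne0\}$. The model proposes that $(\mb g/b)*\mb x$ is unit white noise independent of the components other than $r$. To measure how far this is from the truth, let
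\[
h:=\frac{|g_r|^2}{|b|^2K_{rr}},\qquad \bar h:=\frac{\mb g\mb S\mb g^H}{|b|^2}.
\]
Proposition~\ref{prop:reg} will show that $h\le\bar h$ and that the proposal is correct when $h=\bar h=1$. In place of the ACF moment of \cite{JHBH} we use the approximation error
\begin{equation}\label{eq:mu}
\mu_r(L):=\inf\int\big[(1-h)^2+(\bar h-h)\big]d\theta .
\end{equation}
The infimum is over models of order $L$ with $\supp\mb g\subseteq\mc N(r)$ and $\bar h\le2$ a.e.

The next lemma bounds $\mu_r(L)$ for four kinds of processes. We call a Hermitian matrix function \emph{rational of degree $\ell$} if it equals $\mb P/P_0$, where the scalar $P_0\ge0$ and the entries of $\mb P$ are trigonometric polynomials of degree at most $\ell$ with real Fourier coefficients.

\begin{lemma}\label{lem:examples}
Let $0<\nu\le1/2$.
\begin{enumerate}
\item[(i)] If $\mb K$ is rational of degree $\ell$, then $\mu_r(2\ell)=0$. This covers every stable vector autoregressive (VAR) process of order $\ell$ with nonsingular noise covariance.
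\item[(ii)] Let $\mb S=|1-e^{-j2\pi\theta}|^{-2d}\,\mb S_0$, where $0<d<1/2$ and $\mb S_0$ is the SDM of such a VAR process. Then $\mu_r(L)\le\nu^2$ for $L\ge2\ell+C_d\log^2(1/\nu)$, with $C_d$ depending only on $d$.
\item[(iii)] Let $\mb S(\theta)\preceq(1+\kappa|\theta-\theta'|^\alpha)\,\mb S(\theta')$ for all real $\theta,\theta'$, where $0<\alpha\le1$. Then $\mu_r(L)\le\nu^2$ for $L\ge2+2(C\kappa/\nu)^{1/\alpha}$.
\item[(iv)] Let $A\mb I\preceq\mb S\preceq B\mb I$, $|\mc N(r)|\le s$, and $\sum_{|m|>L_0}\|\mb R[m]\|_\infty\le A\nu/(16s)$. Then $\mu_r(L)\le\nu^2$ for $L\ge CL_0(B/A)\log(1/\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mb S_r$ be the principal submatrix of $\mb S$ on $\mc N(r)\cup\{r\}$. Row $r$ of $\mb K$ is supported on this set, so it is also row $r$ of $\mb S_r^{-1}$. Suppose that $\mb Q=\mb P/P_0$ is rational of degree $\ell$ and that
\begin{equation}\label{eq:rel}
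(1-\nu/2)\,\mb S_r^{-1}\preceq\mb Q\preceq(1+\nu/2)\,\mb S_r^{-1}.
\end{equation}
Let $\mb g$ be $e^{-j2\pi\ell\theta}$ times row $r$ of $\mb P$, and use the Fej\'er--Riesz theorem to choose $b$ with $|b|^2=P_0P_{rr}$. Then $h=Q_{rr}/K_{rr}$ is within $\nu/2$ of $1$, and $\bar h=[\mb Q\mb S_r\mb Q]_{rr}/Q_{rr}\le1+\nu/2$. Moreover,
\[
Q_{rr}(\bar h-h)\le[\mb Q\mb S_r\mb Q]_{rr}-2Q_{rr}+K_{rr}
=[(\mb Q-\mb S_r^{-1})\mb S_r(\mb Q-\mb S_r^{-1})]_{rr}\le\nu^2K_{rr}/4 .
\]
Thus \eqref{eq:rel} implies $\mu_r(2\ell)\le\nu^2$.

For (i), the same choice of $(\mb g,b)$ with $\mb K$ in place of $\mb Q$ gives $h=\bar h=1$.

For (iii), $\mb S_r^{-1}(\theta')$ lies between $(1\pm\kappa|\theta-\theta'|^\alpha)\mb S_r^{-1}(\theta)$. Let $\mb Q$ be the convolution of $\mb S_r^{-1}$ with a Jackson kernel of degree at most $\ell$. This kernel is an even probability density with $\alpha$th absolute moment at most $C\ell^{-\alpha}$, so \eqref{eq:rel} holds once $C\kappa\ell^{-\alpha}\le\nu/2$.

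For (iv), truncate the Fourier series of $\mb S_r$ at lag $L_0$. The result $\mb U$ satisfies $\|\mb U-\mb S_r\|\le A\nu/8$. Hence $\mb Q=(2B)^{-1}\sum_{i<i_0}(\mb I-\mb U/(2B))^i$ satisfies \eqref{eq:rel} as soon as $(1-A/(4B))^{i_0}\le\nu/4$.

For (ii), put $u=|1-e^{-j2\pi\theta}|^2\in[0,4]$. The error of best uniform approximation of $u^{1-d}$ on $[0,1]$ by rational functions of degree $i$ is $O(e^{-2\pi\sqrt{(1-d)i}})$ \cite{Stahl}. After rescaling and adding a constant, we obtain a rational $R$ of degree $O(\log^2(1/\nu))$ with $u^{1-d}<R(u)\le u^{1-d}+c\nu^4$ on $[0,4]$. Factor $R(u)=|b_1/a_1|^2$, and let $(\mb g,b)$ be the model from (i) for $\mb S_0$. The model $((1-e^{-j2\pi\theta})a_1\mb g,\,b_1b)$ has $h=\bar h=u^{1-d}/R(u)$. Since $u^{1-d}\ge8\theta^2$, we get $0\le1-h\le\min\{1,c\nu^4/\theta^2\}$, and so $\int(1-h)^2\le\nu^2$.
\end{proof}

\section{Graphical Model Selection}\label{sec:scheme}

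We estimate each neighborhood separately, as in \cite{MB,JHBH}. The following facts about partial spectra (cf.\ \cite{Dahlhaus}) identify the noise in the regression of $x_r$ on the other components, and the part of that regression which only $x_k$ can supply.

\begin{proposition}\label{prop:reg}
Let $z:=(\mb K_{r\cdot}/K_{rr})*\mb x$, where $\mb K_{r\cdot}$ is row $r$ of $\mb K$, and let $v:=x_r-z$.
\begin{enumerate}
\item[(a)] The process $v$ is a filtered version of $\{x_l\}_{l\ne r}$, and $z$ is independent of these components. For a model with $\bar h\le2$,
\[
\mb g*\mb x=b*(\xi+\eta),\qquad b*\xi=g_r*z .
\]
Here $\xi$ is a filtered version of $z$ with spectral density $h$, and $\eta$ is a filtered version of $\{x_l\}_{l\ne r}$ with spectral density $\bar h-h$.
\item[(b)] For $k\ne r$, we have $v=v_0+v_1$. Here $v_0$ is a filtered version of $\{x_l\}_{l\ne r,k}$, while $v_1$ is independent of these components and has spectral density $\gamma_{rk}^2/((1-\gamma_{rk}^2)K_{rr})$.
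\end{enumerate}
\end{proposition}

\begin{proof}
Since $\mb K_{r\cdot}\mb S$ is the $r$th unit vector, $z$ has density $1/K_{rr}$ and zero cross-spectrum with $x_l$ for $l\ne r$. Gaussianity gives independence. Put $\xi=(g_r/b)*z$ and $\eta=((\mb g-g_r\mb K_{r\cdot}/K_{rr})/b)*\mb x$. The filters defining $v$ and $\eta$ vanish in position $r$. The densities of the independent processes $\xi$ and $\eta$ add up to $\bar h$. This proves (a).

Apply the same construction to the process with $x_k$ deleted, and call the residual $z_0$. By the Schur complement formula, its density is $1/((1-\gamma_{rk}^2)K_{rr})$. Put $v_0=x_r-z_0$ and $v_1=z_0-z$. Both $z_0$ and $z$ are uncorrelated with $\{x_l\}_{l\ne r,k}$. The filter defining $v_1$ vanishes in position $r$, so $v_1$ is independent of $z$. Its density is therefore that of $z_0$ minus that of $z$.
\end{proof}

Two candidate noise spectra can have an arbitrarily large ratio, which makes likelihood ratios hard to control. We compare candidates in pairs through a quadratic form of bounded norm instead. The use of bounded antisymmetric comparisons in place of likelihood ratios comes from $\rho$-estimation \cite{BBS}, which was developed for independent observations.

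A \emph{candidate} for node $r$ is a triple $\omega=(\mb g,b,\hat{\mb o})$. It consists of a model of order $L$ with $|\supp\mb g|\le s$ and an admissible guess $\hat{\mb o}$ of the corruption. For a scalar filter $f$ of order $2L$, let $\mb F_f\in\mathbb R^{(N-2L)\times N}$ map the inputs at times $1,\dots,N$ to the outputs at times $2L+1,\dots,N$. It has full row rank if $f\ne0$. From now on, the bold version of a scalar sequence is the vector of its values on $[N]$.

Given candidates $\omega,\omega'$, write $a=g_r$ and $a'=g_r'$, and set
\begin{align*}
\mb u&:=\sum_k\mb F_{a'g_k}(\mb y_k-\hat{\mb o}_k),& \Si&:=\mb F_{a'b}\mb F_{a'b}^T,& \mb W&:=(\Si+\Si')^{-1/2},\\
\mb u'&:=\sum_k\mb F_{ag'_k}(\mb y_k-\hat{\mb o}'_k),& \Si'&:=\mb F_{ab'}\mb F_{ab'}^T,& \De&:=\mb W(\Si'-\Si)\mb W .
\end{align*}
The multiplication by $a'$ and $a$ makes $x_r$ enter both residuals through the same filter $aa'$. The matrices $\Si$ and $\Si'$ are the covariances that the candidates predict for their own residuals. We always have $\|\De\|\le1$. Our statistic is
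\begin{equation}\label{eq:tau}
\tau(\omega,\omega'):=\|\mb W\mb u\|^2-\|\mb W\mb u'\|^2+(\mb W\mb u)^T\De\,\mb W\mb u'-\tfrac12\tr\De .
\end{equation}
It satisfies $\tau(\omega',\omega)=-\tau(\omega,\omega')$, and a large value is evidence against $\omega$.

\begin{algorithm}\label{alg}
The inputs are $\mb y[1],\dots,\mb y[N]$ and the parameters $s,L,\varepsilon,\rho$. For each $r\in[p]$:

{\bf Step 1:} Call a candidate $\omega$ accepted if $\tau(\omega,\omega')\le N\rho^2/128$ for all candidates $\omega'$.

{\bf Step 2:} Return the intersection $\widehat{\mc N}(r)$ of the supports of the accepted candidates, or the empty set if none is accepted.
\end{algorithm}

Whether a set is the support of an accepted candidate is a first-order statement about polynomial inequalities. The output is therefore measurable and can be computed by quantifier elimination.

\section{Performance Guarantees}\label{sec:results}

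Let $s,L\ge1$ be integers and $0<\rho\le1$. The class $\mc M(s,L,\rho)$ consists of the processes of Section~\ref{sec:problem} that have the following properties at every node $r$:
\begin{itemize}
\item \emph{Degree:} $|\mc N(r)|\le s$.
\item \emph{Approximation order:} $\mu_r(L)<c_0\rho^2$, where $c_0$ is a universal constant fixed in Section~\ref{sec:upper}.
\item \emph{Edge strength:} $\Gamma_{rk}\ge\rho$ for all $k\in\mc N(r)$.
\end{itemize}

\begin{theorem}\label{thm:upper}
There is a universal constant $C_1$ with the following property. Let $0<\delta<1$ and
\begin{equation}\label{eq:cond}
N\ge\frac{C_1}{\rho^2}\Big(sL+s\log p+L\log\frac{2L}{\rho}+\log\frac1\delta\Big),\qquad
\varepsilon\le\frac{\rho^2}{C_1s\log(2sL/\rho)} .
\end{equation}
For any process as in Section~\ref{sec:problem}, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\{k\ne r:\Gamma_{rk}\ge\rho\}\subseteq\widehat{\mc N}(r)\subseteq\mc N(r)
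\]
for every admissible corruption and every node $r$ with $|\mc N(r)|\le s$ and $\mu_r(L)<c_0\rho^2$. In particular, it recovers the CIG of any process in $\mc M(s,L,\rho)$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There are universal constants $c_2,C_2,\rho_0>0$ with the following property. Let $2\le s\le\sqrt p$, $\rho\le\rho_0$, and $L\ge C_2\log(s/\rho)$. Suppose that
\begin{equation}\label{eq:lower}
N\le\frac{c_2}{\rho^2}\Big(sL+\frac{s\log p}{\log s}+\min\Big\{L,\frac1\rho\Big\}\log\frac1\rho\Big)
\qquad\text{or}\qquad \varepsilon\ge\frac{C_2\rho^2}{s}.
\end{equation}
Then every estimator returns a wrong graph with probability greater than $1/4$, for some process in $\mc M(s,L,\rho)$ and some admissible, possibly randomized, corruption. In the first case no corruption is needed.
\end{theorem}

In the setting of Theorem~\ref{thm:lower}, suppose that $L\le1/\rho$ and that either $L\ge\log p$ or $s$ is bounded. The minimax sample size for error probability $1/4$ is then
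\[
\Theta\Big(\frac{sL+s\log p+L\log(1/\rho)}{\rho^2}\Big).
\]
It is $\Theta(sL/\rho^2)$, without an upper limit $1/\rho$ on $L$, if $L\ge\log p$ and $s\ge\log(L/\rho)$. In the other cases, and for the corruption level, a logarithmic gap remains. Although one outlier enters up to $L+1$ residuals of a filter of order $L$, the tolerated fraction depends on $L$ only through a logarithm. The converse concerns the whole class, and well-conditioned subclasses may be easier.

For comparison with \cite{JHBH}, fix the eigenvalue bounds $A,B$ and take a lag window supported on $[-L_0,L_0]$ with $\ell_1$-norm of order $L_0$. The grid average $\rho_{\min}^2/F$ used there plays the role of our $\rho^2$. The theorem of \cite{JHBH} then needs $\sum_{|m|>L_0}\|\mb R[m]\|_\infty\lesssim\rho/s^{3/2}$ and $N\gtrsim s^3L_0^2\rho^{-2}\log p$. By Lemma~\ref{lem:examples}(iv), Theorem~\ref{thm:upper} allows an ACF tail of order $\rho/s$ and needs $N\gtrsim s(L_0+\log p)\rho^{-2}$, up to logarithms of $L_0/\rho$. Parts (ii) and (iii) of the lemma add long-memory processes and nonparametric classes with unbounded condition number.

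As an example, take a stable VAR(1) process $\mb x[n]=\mb A\mb x[n-1]+\mb w[n]$ with noise covariance $\sigma^2\mb I$, where $\mb A$ is supported on a graph of maximum degree $d_{\max}$. We may use $L=2$ and $s=d_{\max}^2$. Then $N\ge C\rho^{-2}(d_{\max}^2\log p+\log(1/(\rho\delta)))$ suffices, however close the eigenvalues of $\mb A$ are to the unit circle. The corresponding bound in \cite{JHBH} grows as $d_{\max}^6$ and assumes a stability margin.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The filter coefficients are unbounded, so we do not discretize them. We discretize the bounded matrices that they determine, by counting sign patterns. We use two known results.

First, $m\ge k$ real polynomials of degree at most $d$ in $k$ variables realize at most $(8edm/k)^k$ sign vectors in $\{-1,0,1\}^m$ \cite{Warren,GJ}. Second, the Hanson--Wright inequality \cite{RV} states that, for a standard Gaussian vector $\mb z$, a symmetric matrix $\mb B$, and $t>0$, we have $|\mb z^T\mb B\mb z-\tr\mb B|\le C(\fro{\mb B}\sqrt t+\|\mb B\|t)$ with probability at least $1-2e^{-t}$.

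\begin{lemma}\label{lem:unif}
Let $\bm\xi\in\mathbb R^N$, $N\ge2$, be centered Gaussian with covariance $\mb H\preceq2\mb I$. Let $\mb B(\phi)$, $\phi\in\Phi\subseteq\mathbb R^k$, $1\le k\le N$, be symmetric matrices with $\|\mb B(\phi)\|\le1$. Suppose that $B_{il}=P_{il}/P_0$ for polynomials of degree at most $d\ge1$, with $P_0>0$ on $\Phi$. For $t\ge1$ put $t'=t+k\log(Nd)$. With probability at least $1-3e^{-t}$, for all $\phi\in\Phi$,
\begin{equation}\label{eq:unif}
|\bm\xi^T\mb B\bm\xi-\tr(\mb B\mb H)|\le C\big(\fro{\mb H^{1/2}\mb B\mb H^{1/2}}\sqrt{t'}+t'\big).
\end{equation}
On this event, whenever $\mb B\succeq0$,
\begin{equation}\label{eq:psd}
\tfrac12\tr(\mb B\mb H)-Ct'\le\bm\xi^T\mb B\bm\xi\le2\tr(\mb B\mb H)+Ct'.
\end{equation}
\end{lemma}

\begin{proof}
Partition $\Phi$ by the signs of the polynomials $P_{il}-mN^{-2}P_0$, for integers $|m|\le N^2$. There are at most $3N^4$ polynomials, and hence at most $(24edN^4)^k$ cells. Two matrices from one cell differ by at most $N^{-2}$ in each entry, and so by at most $1/N$ in Frobenius norm. The Hanson--Wright inequality and a union bound give \eqref{eq:unif} for one representative of each cell, with probability at least $1-2e^{-t}$. With probability at least $1-e^{-t}$ we also have $\|\bm\xi\|^2\le C(N+t)$. Replacing a matrix by its representative then changes both sides of \eqref{eq:unif} by at most $Ct'$. Finally, \eqref{eq:psd} follows from $\fro{\mb H^{1/2}\mb B\mb H^{1/2}}^2\le2\tr(\mb B\mb H)$.
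\end{proof}

\paragraph*{Step 1: The complexity.}
Put
\[
D:=sL+s\log p+L\log N+\log(1/\delta)+sq\log(eN/q)+s\min\{L,q\}\log N,
\]
where the last two terms are zero if $q=0$. For large $C_1$, condition \eqref{eq:cond} implies
\begin{equation}\label{eq:D}
D\le C\,\frac{\log C_1}{C_1}\,N\rho^2 .
\end{equation}
For the term $L\log N$, use that $(\log N)/N$ decreases and that $N\ge C_1L\log(2L/\rho)/\rho^2$. For the fifth term, use that $\varepsilon\log(e/\varepsilon)$ increases on $(0,1]$. For the last term, let $N_0=C_1sL\log(2sL/\rho)/\rho^2$. That term is at most $s\varepsilon N\log N_0$ if $N\le N_0$, and at most $sLN(\log N_0)/N_0$ otherwise. In particular, $D/N$ is as small as we wish, and $N>2L$.

\paragraph*{Step 2: Decomposition of the statistic.}
Fix a node $r$ as in the theorem. Choose a model $(\mb g,b)$ that is allowed in \eqref{eq:mu} and whose integral $\mu$ is below $c_0\rho^2$. Let $\omega=(\mb g,b,\mb o)$, with the true corruption $\mb o$. For any candidate $\omega'$ put $\mb G:=\mb W\mb F_{a'b}$. Then
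\begin{equation}\label{eq:G}
\mb G\mb G^T=(\mb I-\De)/2,\qquad\|\mb G\|\le1 .
\end{equation}
Let $T=\supp\mb g'$ and $\tilde{\mb o}_l=\mb o_l-\hat{\mb o}'_l$. Proposition~\ref{prop:reg}(a) gives $\mb W\mb u=\mb G\bm\xi+\mb G\bm\eta$ and $\mb W\mb u'=\mb G\bm\xi+\mb d$, where
\begin{equation}\label{eq:d}
\mb d:=\mb W\Big(\mb F_{aa'}\mb v+\sum_{l\in T}\mb F_{ag'_l}\mb x_l+\sum_{l\in T\cup\{r\}}\mb F_{ag'_l}\tilde{\mb o}_l\Big).
\end{equation}
Expanding \eqref{eq:tau}, we obtain
\begin{align}
\tau(\omega,\omega')={}&\big[\bm\xi^T\mb G^T\De\mb G\bm\xi-\tfrac12\tr\De\big]-\|\mb d\|^2+\|\mb G\bm\eta\|^2+(\mb G\bm\eta)^T\De\mb d\nonumber\\
&+(\mb G\bm\xi)^T\big[(2\mb I+\De)\mb G\bm\eta-(2\mb I-\De)\mb d\big].\label{eq:expand}
\end{align}

Fix $T$, and for each $l\in T\cup\{r\}$ fix a set $I_l\subseteq[N]$ of size $2q$. We treat at once all corruptions and all $\omega'$ with support $T$ for which each $\tilde{\mb o}_l$ is supported in $I_l$. For $\mb w\in\mathbb R^N$ let $\mc L(\mb w):=\{\mb F_f\mb w:f\text{ of order }2L\}$, a space of dimension at most $2L+1$. The last sum in \eqref{eq:d} is bilinear in $\mb g'$ and $\tilde{\mb o}$. We place it in a subspace $\mc U$ that depends on a parameter $\phi$, as follows.
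\begin{itemize}
\item If $q\le L$, then $\phi$ lists the coefficients of $a',b'$ and the entries of each $\tilde{\mb o}_l$ on $I_l$. We take $\mc U=\sum_l\mc L(\tilde{\mb o}_l)$.
\item If $q>L$, then $\phi$ lists the coefficients of $b'$ and of the $g'_l$. We take $\mc U$ to be the span, over all $l$, of the columns of $\mb F_{ag'_l}$ indexed by $I_l$.
\end{itemize}
Here $l$ ranges over $T\cup\{r\}$. In both cases $\phi$ has at most $C(L+s\min\{L,q\})$ coordinates and determines $\mb W,\De,\mb G$. Moreover, $\mc U$ is spanned by at most $Cs(L+q)\le CD$ vectors that are linear in $\phi$.

We will apply Lemma~\ref{lem:unif} a bounded number of times for each choice of $r$, $T$, the sets $I_l$, and one further node $k$. There are at most $p^{s+2}\binom N{2q}^{s+1}$ choices. With $t=CD$, all these applications succeed together with probability at least $1-\delta$. All degrees will be at most $CN^2$, so $t'\le CD$. The parameter $\phi$ ranges over all its possible values, so the resulting bounds also hold when the corruption depends on $\mb x$.

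\paragraph*{Step 3: No candidate refutes $\omega$.}
Let $\mb M:=\mb W^2=(\Si+\Si')^{-1}$. By Cramer's rule,
\[
\mb G^T\mb G=\mb F_{a'b}^T\mb M\mb F_{a'b}\quad\text{and}\quad
\mb G^T\De\mb G=\mb F_{a'b}^T\mb M(\Si'-\Si)\mb M\mb F_{a'b}
\]
are rational in $\phi$, of degree at most $CN$ and with positive denominator. Both have norm at most $1$. The covariance $\mb H=\mb T(h)$ of $\bm\xi$ satisfies $\mb H\preceq2\mb I$. By Parseval's identity, $\fro{\mb H-\mb I}^2\le N\mu$. By \eqref{eq:G}, $\tr(\mb G^T\De\mb G)=\frac12\tr\De-\frac12\fro\De^2$. With $D':=D+N\mu$, Lemma~\ref{lem:unif} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:quad}
\bm\xi^T\mb G^T\De\mb G\bm\xi-\tfrac12\tr\De\le-\tfrac12\fro\De^2+C\sqrt{D'}\,\fro\De+CD'.
\end{equation}
The covariance $\mb T(\bar h-h)$ of $\bm\eta$ has norm at most $2$ and trace at most $N\mu$. Hence \eqref{eq:psd} with $\mb B=\mb I$ gives
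\begin{equation}\label{eq:eta}
\|\bm\eta\|^2\le CD'.
\end{equation}

Next let $\mc V:=\mc U+\mc L(\mb v)+\sum_{l\in T\cup\mc N(r)}\mc L(\mb x_l)$, and let $\bm\Pi$ be the orthogonal projector onto $\mb W\mc V+\De\mb W\mc V$. We claim that, for all $\phi$,
\begin{equation}\label{eq:proj}
\|\bm\Pi\mb G\bm\xi\|^2\le CD .
\end{equation}
Condition on $\{x_l\}_{l\ne r}$, which leaves the law of $\bm\xi$ unchanged. Then $\mc V$ is the column span of a matrix $\mb X$ that is affine in $\phi$ and has at most $CD\le N$ columns. Put $\mb Y=[\mb X,\ (\Si'-\Si)\mb M\mb X]$, so that $\bm\Pi$ projects onto the column span of $\mb W\mb Y$. With one more parameter $\nu>0$, define
\[
\mb B(\phi,\nu):=\mb F_{a'b}^T\mb M\mb Y(\mb Y^T\mb M\mb Y+\nu\mb I)^{-1}\mb Y^T\mb M\mb F_{a'b}.
\]
This family is rational of degree at most $CN^2$, with positive denominator. It satisfies $0\preceq\mb B\preceq\mb G^T\bm\Pi\mb G$, so $\|\mb B\|\le1$ and $\tr\mb B\le CD$. It tends to $\mb G^T\bm\Pi\mb G$ as $\nu\to0$. Thus \eqref{eq:psd} proves \eqref{eq:proj}.

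By \eqref{eq:d}, $\mb d\in\mb W\mc V$. Also $\mb G\bm\eta\in\mb W\mc V$, because $b*\eta=a*v+\sum_{l\in\mc N(r)}g_l*x_l$. The second line of \eqref{eq:expand} is therefore at most $3\|\bm\Pi\mb G\bm\xi\|(\|\bm\eta\|+\|\mb d\|)$. Inserting \eqref{eq:quad}--\eqref{eq:proj} and completing squares yields
\begin{equation}\label{eq:main}
\tau(\omega,\omega')\le-\tfrac14\big(\fro\De^2+\|\mb d\|^2\big)+CD'.
\end{equation}

\paragraph*{Step 4: A candidate that omits a strong edge is far from $\omega$.}
Let $k\notin T\cup\{r\}$ and $\Gamma_{rk}\ge\rho$. By Proposition~\ref{prop:reg}(b), $a*v_1$ is independent of $\{x_l\}_{l\ne r,k}$ and has spectral density
\[
\frac{|b|^2h\gamma_{rk}^2}{1-\gamma_{rk}^2}\ge|b|^2h\gamma_{rk}^2 .
\]
After enlarging the probability space, we can write $a*v_1=b*\zeta+v_2$ with stationary Gaussian $\zeta$ and $v_2$. Here $\zeta$ has density $h\gamma_{rk}^2$ and is independent of the pair $(v_2,\{x_l\}_{l\ne r,k})$. The covariance $\mb Z$ of $\bm\zeta$ satisfies $\mb Z\preceq2\mb I$. If $c_0\le1/4$, then $\gamma_{rk}\le1$ and the Cauchy--Schwarz inequality give
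\[
\tr\mb Z=N\int h\gamma_{rk}^2\,d\theta\ge N(\Gamma_{rk}^2-\sqrt\mu\,\Gamma_{rk})\ge N\rho^2/2 .
\]

By \eqref{eq:d}, $\mb d\in\mb G\bm\zeta+\mb W\mc V'$, where $\mc V':=\mc U+\mc L(\mb v_0)+\mc L(\mb v_2)+\sum_{l\in T}\mc L(\mb x_l)$. The processes that enter $\mc V'$ are independent of $\zeta$. Hence the proof of \eqref{eq:proj} applies to $(\bm\zeta,\mc V')$, and the projection of $\mb G\bm\zeta$ onto $\mb W\mc V'$ has squared norm at most $CD$. Together with \eqref{eq:psd} for $\mb B=\mb G^T\mb G$, this gives
\[
\|\mb d\|^2\ge\|\mb G\bm\zeta\|^2-CD\ge\tfrac12\tr(\mb G^T\mb G\mb Z)-CD .
\]
At most $4\fro\De^2$ eigenvalues of $\De$ exceed $1/2$. By \eqref{eq:G}, the $N\times N$ matrix $\mb G^T\mb G$ then has at most $2L+4\fro\De^2$ eigenvalues below $1/4$. Since $\mb Z\preceq2\mb I$, it follows that $\tr(\mb G^T\mb G\mb Z)\ge\frac14(\tr\mb Z-4L-8\fro\De^2)$. We conclude that
\begin{equation}\label{eq:sep}
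\fro\De^2+\|\mb d\|^2\ge N\rho^2/16-CD .
\end{equation}

\paragraph*{Step 5: Conclusion.}
By \eqref{eq:main} and \eqref{eq:sep}, there is a universal $C_3$ such that $\tau(\omega,\omega')\le C_3D'$ for all $\omega'$, and
\[
\tau(\omega',\omega)=-\tau(\omega,\omega')\ge N\rho^2/64-C_3D'
\]
whenever $\omega'$ omits a node $k$ with $\Gamma_{rk}\ge\rho$. By \eqref{eq:D}, we can fix $c_0$ small and $C_1$ large so that $C_3D'<N\rho^2/128$. Then $\omega$ is accepted, which gives $\widehat{\mc N}(r)\subseteq\mc N(r)$. Every accepted candidate contains all $k$ with $\Gamma_{rk}\ge\rho$, which gives the other inclusion. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We treat the three terms in \eqref{eq:lower} separately, and then the corruption level. The constructions place the dependence in narrow frequency bands, using
\[
\psi_{\ell,w}(\theta):=\Big[1+\Big(\frac{\sin\pi\theta}{\sin\pi w}\Big)^{2\ell}\Big]^{-1},\qquad 0<w\le1/8 .
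\]
This function is at least $1/2$ on $[-w,w]$. Since $2|\theta|\le|\sin\pi\theta|\le\pi|\theta|$ for $|\theta|\le1/2$,
\begin{equation}\label{eq:psi}
\psi_{\ell,w}\le\min\Big\{1,\Big(\frac{2w}{|\theta|}\Big)^{2\ell}\Big\},\qquad
\int\psi_{\ell,w}\le8w,\qquad\int_{|\theta|>4w}\psi_{\ell,w}\le8w\,4^{-\ell}.
\end{equation}
Except in Section~\ref{sec:bands}, we take $w=5\rho^2$, $\ell=2\lfloor L/12\rfloor$, and $\psi=\psi_{\ell,w}$. For large $C_2$ we have $2^\ell\ge s/\rho^2$.

Components that are not specified are independent unit white noises. Every $\mb K$ below is rational of degree at most $L/2$, so $\mu_r(L)=0$ by Lemma~\ref{lem:examples}(i). We also use the standard two-point bound. If two mixtures of observation laws belong to different graphs and are within total variation (TV) distance $1/3$, then every estimator has worst-case error probability at least $1/3$.

\subsection{The term $sL/\rho^2$}\label{sec:sL}

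For $\sigma\in\{0,1\}$, let
\begin{equation}\label{eq:ens}
x_1=\sigma x_2+\sum_{i=3}^{s+1}g_i*x_i+e .
\end{equation}
Here $e,x_2,\dots,x_{s+1}$ are independent, $e$ is unit white noise, $x_2$ has density $\psi$, and $x_i$ has density $f_i>0$ for $i\ge3$. On these nodes,
\[
\mb K=\diag(0,1/\psi,1/f_3,\dots,1/f_{s+1})+\mb k^H\mb k,\qquad \mb k=(1,-\sigma,-g_3,\dots,-g_{s+1}).
\]
Hence $\gamma_{il}^2=t_it_l$, where $t_1=1$, $t_2=\sigma\psi/(1+\psi)$, and $t_i=|g_i|^2f_i/(1+|g_i|^2f_i)$ for $i\ge3$. The degree is at most $s$, and $(1,2)$ is an edge exactly when $\sigma=1$. Also, $\int\psi/(1+\psi)\ge2w/3>\rho^2$. If the $g_i$ are $\beta$ times fixed filters that are nonzero a.e., dominated convergence shows that every edge has strength above $\rho$ for all large $\beta$.

We now choose the $x_i$ so that their lags nearly span $x_2$. Let $m=(s-1)\ell$ and suppose that $Nw\le m/300$. Pick $m/2$ distinct frequencies in $(0,4w)$, and assign $\ell/2$ of them to each $i\ge3$. Let $\chi_i$ be a filter of order $\ell$ with simple zeros at the assigned frequencies and their negatives. Put $f_i=\nu/(|\chi_i|^2+\nu^2)$. Draw $g_i[0],\dots,g_i[\ell-1]$ independently from a centered Gaussian law of variance $\beta^2$.

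Let $\mb X\in\mathbb R^{N\times m}$ contain the lags $0,\dots,\ell-1$ of the $x_i$, $i\ge3$. Given $x_2,\dots,x_{s+1}$, the mixture law of $\mb x_1$ is Gaussian with mean $\sigma\mb x_2$ and covariance $\mb I+\beta^2\mb X\mb X^T$. The Kullback--Leibler (KL) divergence between the two mixtures is thus at most
\begin{equation}\label{eq:KL}
\tfrac12\EX\,\mb x_2^T(\mb I+\beta^2\mb X\mb X^T)^{-1}\mb x_2\ \longrightarrow\ \tfrac12\EX\dist^2(\mb x_2,\spn\mb X)\qquad(\beta\to\infty).
\end{equation}

As $\nu\to0$, the measure $f_i\,d\theta$ converges weakly to a sum of positive atoms at the zeros of $\chi_i$. So $\mb X$ converges in law to a matrix of lagged sums of sinusoids, whose amplitudes are almost surely nonzero. Since Vandermonde matrices are invertible, the columns of this limit span the space $\mc V_0$ of all sinusoids at the chosen frequencies. The function
\[
\mb X\mapsto\EX_{\mb x_2}\dist^2(\mb x_2,\spn\mb X)=\inf_{\mb U}\EX_{\mb x_2}\|\mb x_2-\mb X\mb U\mb x_2\|^2
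\]
is bounded and upper semicontinuous. Therefore
\[
\limsup_{\nu\to0}\EX\dist^2(\mb x_2,\spn\mb X)\le\int\psi(\theta)\dist^2(\mb e_\theta,\mc V_0)\,d\theta,
\]
where $\mb e_\theta=(e^{j2\pi\theta n})_{n\in[N]}$ and $\mc V_0$ is complexified on the right.

For $|\theta|\le4w$, apply Lagrange interpolation in $\theta$ at the $m$ chosen signed frequencies. This approximates $\mb e_\theta$ by an element of $\mc V_0$, with error at most $(2\pi N)^m(8w)^m/m!\le(16\pi eNw/m)^m\le2^{-m}$ in each entry. For other $\theta$, use $\|\mb e_\theta\|^2=N$. By \eqref{eq:psi}, the last integral is at most
\[
8wN(4^{-m}+4^{-\ell})\le\tfrac{16}{300}\,s\ell\,4^{-\ell}<0.03 .
\]
Choose first $\nu$ small and then $\beta$ large. Then \eqref{eq:KL} is below $0.02$, so the TV distance is below $0.1$ by Pinsker's inequality. For large $\beta$, each prior also gives mass at least $0.95$ to $\mc M(s,L,\rho)$. After conditioning the priors on this class, the TV distance is at most $0.2$. Since $m/w\ge csL/\rho^2$, this proves the first bound. Here $\mb K$ is a trigonometric polynomial, so the bound holds already for VAR processes.

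\subsection{The term $s\log p/(\rho^2\log s)$}

We use a narrowband version of the clique ensemble of \cite{WWR}. For $T\subseteq[p]$ with $|T|=s+1$, let $\mb K=\mb I+\psi\mb 1_T\mb 1_T^T$. The CIG is the clique on $T$, and its edges have $\Gamma^2\ge2w/9\ge\rho^2$. After an orthogonal change of coordinates, this process differs from white noise in a single component, of density $f=1/(1+(s+1)\psi)$.

Its KL divergence from white noise is $\frac12\tr\Psi(\mb T(f))$, with the convex function $\Psi(u)=u-1-\log u$. Each eigenvalue of $\mb T(f)$ is an average of $f$, weighted by the squared modulus of the Fourier transform of its unit eigenvector. These weights sum to $N$ at every frequency. By Jensen's inequality and \eqref{eq:psi}, the divergence is at most
\[
\frac N2\int\Psi(f)\le\frac N2\int\log(1+(s+1)\psi)\le CN\rho^2\log s .
\]
Since $2\le s\le\sqrt p$, we have $\binom p{s+1}\ge4$ and $\log\binom p{s+1}\ge cs\log p$. By Fano's inequality, an error probability of at most $1/4$ requires $N\rho^2\log s\ge cs\log p$.

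\subsection{The term $\min\{L,1/\rho\}\log(1/\rho)/\rho^2$}\label{sec:bands}

Here one edge is spread over bands at unknown positions, and we use the second-moment method \cite{Ingster}. Let $J=\lfloor\min\{L,1/\rho\}/8\rfloor$, $w=160\rho^2/J$, and $\psi=\psi_{1,w}$. For $i\in[J]$, draw $\theta_i$ independently and uniformly from $[(2i-1)/(8J),\,2i/(8J)]$. Put
\[
f(\theta)=\frac1{12}\sum_{i=1}^J\big[\psi(\theta-\theta_i)+\psi(\theta+\theta_i)\big].
\]
The centers are at least $1/(8J)$ apart, and $16Jw\le1/2$ for small $\rho_0$. So \eqref{eq:psi} gives $0\le f\le1/4$ and $\int f\le4Jw/3$. Let $x_2=f*x_1+e$, where $x_1$ and $e$ are independent unit white noises. Then $\mb K$ is rational of degree $4J$, and $\gamma_{12}^2=f^2/(1+f^2)\ge1/612$ on a set of measure $4Jw$. Hence $\Gamma_{12}\ge\rho$.

We compare this mixture with white noise, revealing the whole sequence $x_1$. Let $f'$ be an independent copy of $f$. The second moment of the likelihood ratio is
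\[
\EX\exp\sum_{n\in[N]}(f*x_1)[n]\,(f'*x_1)[n].
\]
Given $f$ and $f'$, the exponent is a quadratic form in $x_1$ with a symmetric finite-rank operator $\mb B$. It satisfies $\|\mb B\|\le1/16$, $\tr\mb B=N\int ff'$, and
\[
\fro{\mb B}^2\le\tr\big(\mb T(f^2)\mb T(f'^2)\big)\le\tfrac1{16}\tr\big(\mb T(f)\mb T(f')\big)=\frac N{16}\int f\tilde f',
\]
where $\tilde f'$ is the $N$th Fej\'er mean of $f'$. The expectation over $x_1$ is therefore
\[
\det(\mb I-2\mb B)^{-1/2}\le\exp(\tr\mb B+2\fro{\mb B}^2)\le\exp\Big(N\int f\chi\Big),\qquad\chi:=f'+\tilde f'.
\]
The function $\chi$ is even, with $0\le\chi\le1/2$ and $\int\chi\le8Jw/3$.

Given $f'$, the quantity $N\int f\chi$ is the sum of the independent variables $X_i=\frac N6\int\psi(\theta-\theta_i)\chi(\theta)d\theta\in[0,Nw]$. The $\theta_i$ have density $8J$ on disjoint intervals, so
\[
\sum_i\EX X_i\le8J\cdot\frac N6\cdot8w\cdot\frac{8Jw}3\le29NJ^2w^2 .
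\]
By convexity, $\EX e^{X_i}\le1+e^{Nw}\EX X_i/(Nw)$. The second moment is thus at most $\exp(29J^2we^{Nw})$, where $J^2w\le20\rho$. If $Nw\le\frac12\log(1/\rho)$, it is at most $\exp(580\sqrt\rho)$. For small $\rho_0$, the TV distance is then below $1/3$. This proves the third bound, and with it the first case of the theorem.

\subsection{The corruption level}

By enlarging $C_2$, we may assume that the first case covers all $N\le s/\rho^2$. So let $N\ge s/\rho^2$, and return to $w=5\rho^2$ and $\psi=\psi_{\ell,w}$. Use \eqref{eq:ens} with white $x_i$ and $g_i=\beta f$ for $i\ge3$, where $f=\psi_{\ell,16w}$. Then $\mb K$ is rational of degree $3\ell$. As shown in Section~\ref{sec:sL}, both processes belong to $\mc M(s,L,\rho)$ for large $\beta$. We construct an adversary who makes $\sigma=1$ look like $\sigma=0$ by hiding a subsampled copy of $x_2$ in the other neighbors of node~$1$.

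Let $M=\lfloor1/(68w)\rfloor$. Put $u[n]=Mx_2[n]$ if $M$ divides $n$, and $u[n]=0$ otherwise. A spectral component of $x_2$ at frequency $\theta$ enters $(x_2-f*u)[n]$ with a factor of modulus at most
\[
|1-f(\theta)|+\sum_{l=1}^{M-1}f(\theta+l/M).
\]
For $|\theta|\le4w$, the first term is at most $(\pi/8)^{2\ell}\le4^{-\ell}$. By \eqref{eq:psi}, the sum is then at most $2\sum_{l\ge1}(2l)^{-2\ell}\le4\cdot4^{-\ell}$. For arbitrary $\theta$ the whole expression is at most $4$, as one sees by bounding the two terms nearest to frequency zero by $1$. Hence, for small $\rho_0$,
\[
\EX(x_2-f*u)[n]^2\le8w\,(25\cdot16^{-\ell}+16\cdot4^{-\ell})\le4^{-\ell}.
\]
The impulse response of $f$ is absolutely summable. We may therefore set $u$ to zero outside a long finite interval in such a way that $\kappa:=x_2-f*u$ satisfies $\EX|\kappa[n]|\le2\cdot2^{-\ell}\le2\rho^2/s$ for all $n\in[N]$.

Assign the multiples of $M$ cyclically to the nodes $3,\dots,s+1$. This splits $u$ as $\sum_iu_i$. Starting from the process with $\sigma=1$, put $x_i'=x_i+u_i/\beta$ for these nodes. Each of them is changed at no more than $N/((s-1)M)+1\le CN\rho^2/s$ times in $[N]$.

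Given $x_2,\dots,x_{s+1}$, couple $e[n]+\kappa[n]$ maximally with a standard Gaussian $e'[n]$, independently for $n\in[N]$. The two differ with conditional probability at most $|\kappa[n]|/\sqrt{2\pi}$. Put
\[
x_1'=\beta f*\sum_{i=3}^{s+1}x_i'+e',
\]
and leave all other components unchanged. Then $x_1-x_1'=\kappa+e-e'$. By Markov's inequality, with probability at least $0.9$, component~$1$ is changed at no more than $10N\rho^2/s$ times. On this event, $\mb x'$ is an admissible corruption of $\mb x$ when $\varepsilon\ge C_2\rho^2/s$ and $C_2$ is large. The adversary outputs $\mb x'$ on this event and $\mb x$ otherwise.

The noise $e'$ is white and independent of $x_2$ and the $x_i'$. Given $x_2$, the $x_i'$ are white noises shifted by a vector of finite norm $\|u\|/\beta$. As $\beta\to\infty$, the law of $\mb x'$ on $[N]$ therefore converges in TV distance to that of the clean process with $\sigma=0$. For large $\beta$, the two observation laws are within TV distance $0.2$, while the two graphs differ. \qed

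\end{document}
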